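\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\h}{\widehat}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}

\title{Sums of Squares and the Bandwidth of Invariant Networks\\ under Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rigid motions act on pixel images through interpolation, and this limits what an invariant network can compute. We find the exact limit on the infinite grid $\ZZ^d$, for continuous interpolation kernels with summable decay that reproduce the pixel values. Every network that is Lipschitz in the $\ell^1$ norm and invariant under all interpolated rigid motions depends only on the frequencies below $b_d$ cycles per pixel, where
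\[
b_2=1-\tfrac{1}{\sqrt2},\qquad b_3=\tfrac{3\sqrt3}{2}-\sqrt6,\qquad b_d=0\quad(d\ge4).
\]
In four or more dimensions, such a network is constant. For each fixed kernel, the conclusion is stable under approximate invariance. We construct kernels that come arbitrarily close to $b_2$ and $b_3$. In three dimensions the construction works because $7$ is not a sum of three squares. We also give an explicit lower bound on the loss of equivariance of a single convolution, of any size, in terms of its response at frequencies beyond $b_d$.
\end{abstract}

\section{Introduction}

Steerable convolutional networks are designed so that a rigid motion of the input moves the features in a predictable way and leaves the final prediction unchanged. For functions on $\RR^d$ this can be arranged exactly. A digital image, however, has to be interpolated and resampled in order to be moved, and the resulting operators generally do not form a group. Implemented networks therefore show some error.

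It is natural to treat this error as a defect of the implementation, to be removed by finer quadrature, larger filters or better interpolation. In this paper we ask how much of it can be removed. For Lipschitz networks and a broad class of kernels, the answer is a sharp threshold in frequency. Below the threshold, a suitable kernel makes rigid motions act exactly. Above it, a network can be invariant only by discarding the signal.

\subsection{Related Work}

Steerable networks were introduced by \citet{cohen} and developed for volumes by \citet{weiler} and for general dimension by \citet{cesa}. Our starting point is the work of \citet{kundu}, who build steerable filters in $d$ dimensions from an arbitrary interpolation kernel. Their Theorem 4 bounds the loss of equivariance of one layer by a multiple of $\Delta(t,R)+\Delta(R)+n_a^{-\alpha}$. The last term comes from quadrature and, for $\alpha>0$, decreases with the angular resolution $n_a$. The first two measure interpolation error and do not depend on the resolution. Upper bounds for other discretizations were obtained by \citet{walters}, \citet{fu} and \citet{tan}. None of these bounds decides whether the error is necessary.

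The role of aliasing is well recognized. \citet{karras} point out that the square frequency band of an image is not rotation invariant, and they filter before and after rotating. \citet{gruver} trace measured equivariance errors to aliasing, and \citet{schlesinger} measure an error floor caused by resampling alone. \citet{shocher} obtains rigid motions that compose exactly on a rotation invariant visible band. For sinc interpolation in the plane, it is elementary that a rotation by $45^\circ$ folds the corner of the band onto a frequency of length $1-1/\sqrt2$. We are not aware of an earlier result that optimizes this radius over kernels, or that proves it to be a barrier for nonlinear networks.

Two of our ingredients come from harmonic analysis. The first is the winding number argument by which a continuous Zak transform must vanish somewhere \citep[Chapter 8]{grochenig}. The second is the use of spheres through lattice points, together with the three and four square theorems, which \citet{kp} applied to the Steinhaus tiling problem.

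\subsection{Main Contribution}

We work with continuous kernels of summable decay, and with all rigid motions of the infinite grid. For each such kernel we identify the frequencies on which an invariant $\ell^1$-Lipschitz network can depend (Theorem \ref{thm:structure}). No architecture is assumed, and the result also covers approximate invariance.

We then optimize over the kernels that reproduce pixel values (Theorem \ref{thm:band}). The supremum of the usable fraction of the spectrum is about $27.0\%$ in two dimensions and $1.4\%$ in three. From four dimensions on, nothing is usable.

Finally, we bound from below the error operator that \citet{kundu} bound from above (Theorem \ref{thm:layer}). The same threshold appears, now with explicit constants. For $d\ge4$ and a fixed kernel that reproduces pixel values, the relative loss in operator norm has a positive floor, whatever the filter. For $d=2,3$, their filters attain arbitrarily small loss when combined with our kernels.

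\section{Rigid Motions on a Pixel Grid}

Throughout, $d\ge2$, the symbol $|\cdot|$ denotes Euclidean length, and $e(s)=e^{2\pi i s}$. An image is a function $f\in\ell^1(\ZZ^d)$ with complex values.

\subsection{Interpolation}

An interpolation kernel that commutes with integer shifts has the form $\mathcal I(x,y)=\ph(x-y)$, so we work with $\ph$.

\begin{defn}
A kernel $\ph\colon\RR^d\to\RR$ is \emph{regular} if it is continuous and
\[
\|\ph\|_W:=\sum_{y\in\ZZ^d}\ \sup_{x\in[0,1]^d}|\ph(x-y)|<\infty .
\]
It is \emph{cardinal} if it reproduces pixel values, that is, $\ph(0)=1$ and $\ph(y)=0$ for all other $y\in\ZZ^d$.
\end{defn}

Linear, cubic, Lanczos and higher order spline interpolation are regular and cardinal. Nearest neighbor and untruncated sinc interpolation are not regular. A motion $g=(t,R)\in\SE(d)$ acts on images by
\[
T_gf(x)=\sum_{y\in\ZZ^d}\ph(Rx+t-y)f(y),\qquad x\in\ZZ^d .
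\]
The absolute row and column sums of this matrix are at most $C_d\|\ph\|_W$, where $C_d$ depends only on $d$. The same quantity therefore bounds the norm of $T_g$ on every $\ell^p$.

\subsection{Fourier Transform}

We set $\h f(\xi)=\sum_yf(y)e(-\xi\cdot y)$ and $\h\ph(\eta)=\int\ph(x)e(-\eta\cdot x)\,dx$. Subsets of $\TT^d=\RR^d/\ZZ^d$ are identified with periodic subsets of $\RR^d$. We write $\eta\equiv\xi$, and call $\eta$ an \emph{alias} of $\xi$, if $\eta-\xi\in\ZZ^d$.

The translation $T_{(t,I)}$ is a convolution. Its symbol is the Zak transform
\begin{equation}\label{eq:zak}
\sigma(t,\xi):=\sum_{y\in\ZZ^d}\ph(t-y)e(\xi\cdot y)\ \sim\ \sum_{\eta\equiv\xi}\h\ph(\eta)\,e(\eta\cdot t).
\end{equation}
Here $\sim$ means that the right hand side is the Fourier series in $t$ of the left hand side, which is a plane wave times a continuous periodic function. The interpolated image has Fourier transform $\h\ph\h f$, so the same periodization gives
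\begin{equation}\label{eq:poisson}
\h{T_gf}(\zeta)\ \sim\sum_{\eta:\ R^{-1}\eta\equiv\zeta}\h\ph(\eta)\,\h f(\eta)\,e(\eta\cdot t).
\end{equation}
In words, the kernel distributes each frequency among its aliases, the rotation moves every alias along its sphere, and sampling folds the result back onto $\TT^d$.

\section{Invariant Networks}

\begin{defn}
A \emph{network} is any map $\M\colon\ell^1(\ZZ^d)\to\RR$ with $|\M(f)-\M(f')|\le\|f-f'\|_1$. Its \emph{loss of invariance} is
\[
\eps(\M):=\sup_{g\in\SE(d)}\ \sup_{f\ne0}\ \frac{|\M(T_gf)-\M(f)|}{\|f\|_1}.
\]
\end{defn}

This is the ratio used in the simulations of \citet{kundu}, maximized over images and rigid motions. Up to scaling, the definition includes every map that is Lipschitz in some $\ell^p$ norm. Vector outputs are handled one coordinate at a time, and networks on real images through $f\mapsto\M(\operatorname{Re}f)$. Maps that are only locally Lipschitz, such as unnormalized Clebsch--Gordan products, are not included.

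\subsection{The Clean Spectrum}

For $s\ge0$, let
\[
D(s):=\min_{k\in\ZZ^d\setminus\{0\}}\big|\,s-|k|\,\big| ,
\]
and let $S_s$ be the sphere of radius $s$ about the origin. For $0\le r<1/2$,
\begin{equation}\label{eq:meet}
D(s)\le r\quad\iff\quad S_s\text{ meets }S_r+k\text{ for some }k\in\ZZ^d\setminus\{0\},
\end{equation}
because the lengths of the points of $S_r+k$ fill the interval $[|k|-r,|k|+r]$. Thus $D(s)\le r$ says that some rotation folds a frequency of length $s$ onto one of length $r$.

\begin{defn}
A radius $r\in[0,1/2)$ is \emph{clean} for $\ph$ if $|\h\ph|=1$ on $S_r$ and $\h\ph(\eta)=0$ whenever $D(|\eta|)\le r$. The \emph{clean spectrum} $\V(\ph)\subset\TT^d$ is the union of the spheres $S_r$ of clean radius.
\end{defn}

One might expect a nonlinear network to recover information from outside $\V(\ph)$, by undoing the attenuation or by combining aliases. The following theorem shows that an invariant network cannot do this.

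\begin{thm}\label{thm:structure}
Let $\ph$ be a regular kernel, and let $U\subset\TT^d$ be an open set containing $\V(\ph)$. There are constants $C,\gamma>0$, depending only on $\ph$ and $U$, such that every network satisfies
\begin{equation}\label{eq:main}
|\M(f)-\M(f')|\le C\,\eps(\M)^\gamma\,\big(\|f\|_1+\|f'\|_1\big)
\end{equation}
whenever $\h f=\h{f'}$ on $U$. Conversely, for every clean radius $r$, the network $\M_r(f)=\max_{S_r}|\h f|$ has $\eps(\M_r)=0$.
\end{thm}

The set $U$ may be empty if $\V(\ph)$ is. All proofs are in Appendix \ref{sec:proofs}.

\subsection{The Optimal Bandwidth}

A cardinal kernel cannot erase a checkerboard, so it gives nonzero weight to some alias of the checkerboard frequency. The designer may choose the alias. The best choice is the one whose length is farthest from the length of every nonzero lattice vector, which is a question about sums of squares. Its answer (Lemma \ref{lem:squares}) is
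\[
b_2=1-\frac1{\sqrt2}\approx0.2929,\qquad b_3=\frac{3\sqrt3}2-\sqrt6\approx0.1486,\qquad b_d=0\quad(d\ge4).
\]

\begin{thm}\label{thm:band}
\begin{enumerate}
\item[(a)] Every clean radius of a regular cardinal kernel is strictly less than $b_d$.
\item[(b)] Let $d\in\{2,3\}$ and $0<b<b_d$. There is a cardinal kernel in the Schwartz class for which every $r\le b$ is clean, and for which
\begin{equation}\label{eq:exact}
\h{T_gf}(\xi)=e(R\xi\cdot t)\,\h f(R\xi)
\end{equation}
for all images $f$, all $g=(t,R)\in\SE(d)$ and all $|\xi|\le b$.
\end{enumerate}
\end{thm}

Equation \eqref{eq:exact} is the transformation law for functions on $\RR^d$. With this kernel, every rigid motion invariant of the low pass filtered image is therefore an exact invariant of the pixel image. In the other direction, we take $U$ in Theorem \ref{thm:structure} to be the open ball of radius $b_d$.

\begin{cor}\label{cor}
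For every regular cardinal kernel there are $C,\gamma>0$ such that \eqref{eq:main} holds for all networks and all images with $\h f(\xi)=\h{f'}(\xi)$ for $|\xi|<b_d$. In particular, if $d\ge4$, then every network and every $f\neq0$ satisfy
\[
\eps(\M)\ge\left(\frac{|\M(f)-\M(0)|}{C\,\|f\|_1}\right)^{1/\gamma}.
\]
For $d=2,3$, the statement is false with any smaller radius in place of $b_d$.
\end{cor}

\begin{remark}
In three dimensions, any kernel with $\h\ph(\frac12,\frac12,\frac12)\ne0$ has all its clean radii below $1-\sqrt3/2\approx0.1340$. The kernels that approach $b_3$ send the checkerboard to aliases such as $(\frac32,\frac32,\frac32)$ instead. The squared length $27/4$ lies between $6$ and $8$, and no lattice vector has squared length $7$.
\end{remark}

\begin{remark}
Without cardinality, every radius below $1/2$ can be made clean in every dimension, by taking for $\h\ph$ a smooth radial cutoff supported in the open ball of radius $1/2$. Reproducing the pixel values thus lowers the usable fraction of the spectrum from $\pi/4\approx78.5\%$ to $\pi b_2^2\approx27.0\%$ for images, and from $\pi/6\approx52.4\%$ to $\frac43\pi b_3^3\approx1.4\%$ for volumes.
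\end{remark}

\begin{remark}\label{rem:compact}
Replacing $\ph$ by $\ph'$ changes $\eps(\M)$ by at most $C_d\|\ph-\ph'\|_W$. Hence a smooth truncation of the kernel of Theorem \ref{thm:band}(b) at radius $L$, which is still cardinal, leaves its invariant networks with a loss of $O(L^{-N})$ for every $N$. The same estimate extends the barrier to any family of regular cardinal kernels that is compact for $\|\cdot\|_W$. Suppose that the losses of networks $\M_n$, each measured with some kernel of the family, tend to zero. Passing to convergent subsequences of kernels shows that $\M_n(f)-\M_n(f')\to0$ for $f,f'$ as in Corollary \ref{cor}.
\end{remark}

\section{Loss of Equivariance in a Single Layer}

Let $\rho,\rho_1$ be finite dimensional unitary representations of $\SO(d)$, and let $K\colon\ZZ^d\to\CC^{d_\rho\times d_{\rho_1}}$ be a summable filter. We also write $K$ for the operator $Kf(x)=\sum_yK(y)f(x+y)$. Its frequency response and its norm on $\ell^2$ are
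\[
P(\xi)=\sum_yK(y)e(\xi\cdot y),\qquad \|K\|=\max_\xi\|P(\xi)\| .
\]
Theorem 4 of \citet{kundu} concerns the error made by moving the input, filtering it and moving the result back. We denote this error operator and its largest norm by
\[
E_g=\rho(R)\,T_{g^{-1}}K\rho_1(R)^\dagger\,T_g-K,\qquad \E(K)=\sup_{g\in\SE(d)}\|E_g\|_{\ell^2\to\ell^2}.
\]
The kernel enters our bound through only two numbers,
\[
\Lambda=\sup_g\|T_g\|_{\ell^2\to\ell^2},\qquad \beta=\min_{\xi\in\TT^d}\ \max_{\eta\equiv\xi}|\h\ph(\eta)| .
\]
For a regular cardinal kernel, $\sigma(0,\xi)=1$, so by \eqref{eq:zak} the inner maximum is positive. It is lower semicontinuous in $\xi$, and hence $\beta>0$. For linear interpolation, $\beta=(2/\pi)^{2d}$.

\begin{thm}\label{thm:layer}
\begin{enumerate}
\item[(a)] Let $\ph$ be regular and cardinal, and let $K\neq0$ be a summable filter. For every $\xi\in[-\frac12,\frac12]^d$ with $|\xi|\ge b_d$,
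\[
\frac{\E(K)}{\|K\|}\ \ge\ \frac{\beta}{7\Lambda}\left(\frac{\|P(\xi)\|}{\|K\|}\right)^2 .
\]
In particular, $\E(K)\ge\frac{\beta}{7\Lambda}\|K\|$ when $d\ge4$.
\item[(b)] Let $d\in\{2,3\}$, $0<b<b_d$, and let $\ph$ be the kernel of Theorem \ref{thm:band}(b). Suppose that $P(\xi)=0$ for $\xi\in[-\frac12,\frac12]^d$ with $|\xi|>b$, and that $P(R\xi)=\rho(R)P(\xi)\rho_1(R)^\dagger$ for $|\xi|\le b$ and $R\in\SO(d)$. Then $\E(K)=0$.
\end{enumerate}
\end{thm}

\begin{remark}
For $d\ge4$, part (a) matches the trivial bound $\E(K)\le(1+\Lambda^2)\|K\|$ up to a factor that depends only on the kernel. It also transfers to the $\ell^1\to\ell^\infty$ norm used by \citet{kundu}. If $\ph$ is supported in a ball of radius $L$ and their filter has radius parameter $h$, then $E_g(x,y)=0$ for $|x-y|>h+3L$. The Schur test gives
\[
\sup_{g}\ \sup_{f\neq0}\ \frac{\sup_x\|E_gf(x)\|_\infty}{\sum_y\|f(y)\|_2}\ \ge\ \frac{\beta\,\|K\|}{7\Lambda\sqrt{d_\rho}\,(2h+6L+1)^d}\qquad(d\ge4),
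\]
whatever the weights, the Fourier cutoff and the radial and angular resolutions.
\end{remark}

\begin{remark}
The filters of \citet{kundu} are Riemann sums, in polar coordinates, for integrals $K_0(y)=\int\kappa(v)\ph(v-y)\,dv$ with $\kappa$ steerable. Let $d\in\{2,3\}$, let $\ph$ be as in part (b), and choose a nonzero Schwartz $\kappa$ with spectrum in the ball of radius $b$. By \eqref{eq:zak}, the response of $K_0$ on $[-\frac12,\frac12]^d$ is $\h\kappa(-\xi)$, so $\E(K_0)=0$. As the radius and the resolutions grow suitably, the Riemann sums converge to $K_0$ in $\ell^1$, and their relative loss tends to zero.
\end{remark}

\section{Conclusion}

For regular cardinal kernels, interpolation imposes a sharp band limit on invariant Lipschitz networks and on steerable filters. It leaves about a quarter of the spectrum of an image, a small part of that of a volume, and nothing in higher dimensions. A wider band is available if one gives up reproducing the pixel values.

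One question remains open. The constants of Theorem \ref{thm:structure}, unlike those of Theorem \ref{thm:layer}, are not explicit. We have not excluded that nonlinear networks could become nearly invariant beyond $b_d$ along a sequence of kernels that leaves every compact family.

\begin{thebibliography}{99}
\bibitem[Cesa et~al.(2022)]{cesa} G.~Cesa, L.~Lang and M.~Weiler. A program to build E(N)-equivariant steerable CNNs. \emph{ICLR}, 2022.
\bibitem[Cohen and Welling(2017)]{cohen} T.~Cohen and M.~Welling. Steerable CNNs. \emph{ICLR}, 2017.
\bibitem[Fu et~al.(2024)]{fu} J.~Fu, Q.~Xie, D.~Meng and Z.~Xu. Rotation equivariant proximal operator for deep unfolding methods in image restoration. arXiv:2312.15701.
\bibitem[Gr\"ochenig(2001)]{grochenig} K.~Gr\"ochenig. \emph{Foundations of Time-Frequency Analysis}. Birkh\"auser, 2001.
\bibitem[Gruver et~al.(2023)]{gruver} N.~Gruver, M.~Finzi, M.~Goldblum and A.~G. Wilson. The Lie derivative for measuring learned equivariance. \emph{ICLR}, 2023.
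\bibitem[Karras et~al.(2021)]{karras} T.~Karras, M.~Aittala, S.~Laine, E.~H\"ark\"onen, J.~Hellsten, J.~Lehtinen and T.~Aila. Alias-free generative adversarial networks. \emph{NeurIPS}, 2021.
\bibitem[Kolountzakis and Papadimitrakis(2002)]{kp} M.~N. Kolountzakis and M.~Papadimitrakis. The Steinhaus tiling problem and the range of certain quadratic forms. \emph{Illinois J. Math.} 46, 2002.
\bibitem[Kundu and Kondor(2025)]{kundu} S.~Kundu and R.~Kondor. A geometric approach to steerable convolutions. arXiv:2510.18813.
\bibitem[Rudin(1962)]{rudin} W.~Rudin. \emph{Fourier Analysis on Groups}. Interscience, 1962.
\bibitem[Schlesinger et~al.(2026)]{schlesinger} C.~Schlesinger, W.~Gatterbauer and R.~Walters. Measuring learned equivariance: an information theoretic approach. arXiv:2610.17269.
\bibitem[Serre(1973)]{serre} J.-P. Serre. \emph{A Course in Arithmetic}. Springer, 1973.
\bibitem[Shocher(2026)]{shocher} A.~Shocher. A unified theory of image scaling: point spread functions, discrete kernels, and scale-spaces. arXiv:2610.22472.
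\bibitem[Tan et~al.(2026)]{tan} F.~Tan, H.~Yang, Q.~Duan, K.~Ye, Q.~Xie and D.~Meng. Image-to-image translation framework embedded with rotation symmetry priors. arXiv:2604.12805.
\bibitem[Walters et~al.(2021)]{walters} R.~Walters, J.~Li and R.~Yu. Trajectory prediction using equivariant continuous convolution. \emph{ICLR}, 2021.
\bibitem[Weiler et~al.(2018)]{weiler} M.~Weiler, M.~Geiger, M.~Welling, W.~Boomsma and T.~Cohen. 3D steerable CNNs: learning rotationally equivariant features in volumetric data. \emph{NeurIPS}, 2018.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:structure}}

We define a closed set $Z$ of frequencies that nearly invariant networks can detect. A frequency that is damped by repeating a sequence of motions cannot lie in $Z$. Applying this principle to translations and to rational rotations will give $Z\subset\V(\ph)$.

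\paragraph{Step 1: Admissible and negligible operators.}
For two expressions in a network $\M$ and images $f,u$, write $\approx$ if they differ by at most $C\eps(\M)^\gamma(\|f\|_1+\|u\|_1)$, with $C,\gamma>0$ independent of $\M$, $f$ and $u$. Since $\eps(\M)\le1+C_d\|\ph\|_W$, the exponent can always be decreased, so the relation is transitive. Call a bounded linear operator $W$ on $\ell^1$ \emph{admissible} if $\M(Wf)\approx\M(f)$. Call a bounded linear operator $S$ \emph{negligible} if $\M(f+Su)\approx\M(f)$. These notions have the following properties.

\begin{enumerate}
\item[(P1)] Every $T_g$ is admissible, and so are products of admissible operators. The shift $\tau_kf=f(\cdot+k)$, $k\in\ZZ^d$, is admissible, because $\M(\tau_kf)\approx\M(T_{(0,I)}\tau_kf)=\M(T_{(k,I)}f)\approx\M(f)$.

\item[(P2)] Negligible operators form a vector space. If $S$ is negligible, then $I+S$ is admissible and $SA$ is negligible for every bounded $A$. Moreover $\tau_kS$ is negligible, because $\M(f+\tau_kSu)\approx\M(\tau_{-k}f+Su)\approx\M(\tau_{-k}f)\approx\M(f)$.

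\item[(P3)] If $W$ is admissible and $\|W^jS\|\le Cq^j$ for all $j\ge0$ and some $0<q<1$, then $S$ is negligible.
\end{enumerate}

To prove (P3), let $\eps=\eps(\M)$ and $w=\max(2,\|W\|)$. Telescoping gives $|\M(W^jf)-\M(f)|\le C\eps^\gamma w^j\|f\|_1$. Apply this to $f$ and to $f+Su$, and use the Lipschitz property, to obtain
\[
|\M(f+Su)-\M(f)|\le C'(\eps^\gamma w^j+q^j)(\|f\|_1+\|u\|_1).
\]
If $0<\eps<1$, the choice $j=\lfloor\gamma\log(1/\eps)/(2\log w)\rfloor$ bounds both terms by a constant times a fixed positive power of $\eps$. If $\eps\ge1$ take $j=0$, and if $\eps=0$ let $j\to\infty$.

Let $\J$ be the set of $a\in\ell^1$ such that convolution by $a$ is negligible. By (P2) it is an ideal of the convolution algebra. Define the compact set
\[
Z=\{\xi\in\TT^d:\ \h a(\xi)=0\text{ for all }a\in\J\}.
\]

\begin{enumerate}
\item[(P4)] If $a\in\ell^1$ and $\h a$ vanishes on a neighborhood of $Z$, then $a\in\J$. Consequently, an $\ell^1$ convolution whose symbol equals $1$ near $Z$ is admissible.
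\end{enumerate}

Indeed, by compactness there are finitely many $a_i\in\J$ with $\sum_i|\h{a_i}|^2>0$ on the support of $\h a$. This sum is the transform of some $c\in\J$. By Theorem \ref{aux:wiener} there is $c'\in\ell^1$ with $\h c\,\h{c'}=1$ on that support, and then $a=a*c'*c\in\J$.

\paragraph{Step 2: Contracted eigenvectors vanish on $Z$.}
Let $\Gamma\subset\ZZ^d$ be a sublattice of finite index $n$, with dual lattice $\Gamma^*\supset\ZZ^d$. Splitting $\ZZ^d$ into cosets identifies $\ell^1(\ZZ^d)$ with $\ell^1(\Gamma)^n$. A bounded operator $W$ that commutes with the shifts in $\Gamma$ is then an $n\times n$ matrix of $\ell^1(\Gamma)$ convolutions. Let $\h W(\theta)$, for $\theta\in\RR^d/\Gamma^*$, be the matrix of their transforms. The \emph{fiber} $X=(\theta+\Gamma^*)/\ZZ^d$ has $n$ points. Up to a change of basis by a discrete Fourier matrix, $\h W(\theta)$ is the linear map $W_X$ on $\CC^X$ that sends $\h f|_X$ to $\h{Wf}|_X$.

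\begin{enumerate}
\item[(P5)] If such a $W$ is admissible and $W_Xv=\lambda v$ with $|\lambda|<1$, then $v$ vanishes on $X\cap Z$.
\end{enumerate}

Choose $q\in(|\lambda|,1)$ such that $W_X$ has no eigenvalue of modulus $q$. Choose a smooth function $\chi$ on $\RR^d/\Gamma^*$ that equals $1$ at the given fiber and is supported where $\h W$ has no such eigenvalue. Apply Theorem \ref{aux:wiener}, on the group $\Gamma\times\ZZ$, to $\det(z-\h W(\theta))$ with $|z|=q$. By Cramer's rule, the entries of $\chi(\theta)(z-\h W(\theta))^{-1}$ have absolutely convergent Fourier series in $(\theta,z)$. This matrix is therefore the symbol of a bounded operator $G(z)$ on $\ell^1$, which depends continuously on $z$. Set
\[
S=\frac1{2\pi i}\oint_{|z|=q}G(z)\,dz,\qquad\text{so that}\qquad W^jS=\frac1{2\pi i}\oint_{|z|=q}z^jG(z)\,dz ,
\]
as one checks on symbols. By (P3), $S$ is negligible. Also $S_X$ is the spectral projection of $W_X$ for the disc $|z|<q$, so $S_Xv=v$.

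Take $u_0\in\ell^1$ with $\h{u_0}|_X=v$ and put $a=Su_0$, so that $\h a|_X=v$. Every image decomposes as $u=\sum_{i=1}^n\tau_{k_i}u_i$, where the $k_i$ are fixed coset representatives and each $u_i$ is supported on $\Gamma$. Since $S$ commutes with the shifts in $\Gamma$, we have $a*u=\sum_i\tau_{k_i}S(u_0*u_i)$. By (P2), $a\in\J$. Hence $\h a$ vanishes on $Z$, which proves (P5).

\paragraph{Step 3: Translations.}
Fix $t$. Applying (P5) with $\Gamma=\ZZ^d$ and $W=T_{(t,I)}$ gives $|\sigma(t,\cdot)|\ge1$ on $Z$. By Theorem \ref{aux:wiener} there is $c\in\ell^1$ with $\h c\,\sigma(t,\cdot)=1$ near $Z$. By (P1) and (P4),
\[
\M(c*f)\approx\M(T_{(t,I)}(c*f))\approx\M(f).
\]
So convolution by $c$ is also admissible, and (P5) gives $|\h c|\ge1$ on $Z$. Combining the two inequalities, and then applying Parseval's identity to \eqref{eq:zak}, we get
\begin{equation}\label{eq:unit}
|\sigma(t,\xi)|=1\ \text{ for all }t,\qquad \sum_{\eta\equiv\xi}|\h\ph(\eta)|^2=1\qquad(\xi\in Z).
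\end{equation}

\paragraph{Step 4: Rational rotations.}
Let $R\in\SO(d)$ have rational entries and let $\h\ph(\eta_0)\ne0$. We claim that
\begin{equation}\label{eq:rational}
\eta_0\in Z\iff R^{-1}\eta_0\in Z .
\end{equation}
The lattice $\Gamma=\ZZ^d\cap R\ZZ^d$ has the same finite index $n$ in $\ZZ^d$ and in $R\ZZ^d$, and $\Gamma^*=\ZZ^d+R\ZZ^d$. Put
\[
\Omega=\eta_0+\Gamma^*,\qquad X=\Omega/\ZZ^d,\qquad Y=(R^{-1}\Omega)/\ZZ^d .
\]
Both $X$ and $Y$ have $n$ points. For $\xi\in X$ and $\zeta\in Y$, the set $\Omega(\zeta,\xi)=\{\eta:\eta\equiv\xi,\ R^{-1}\eta\equiv\zeta\}$ is a coset $\eta_1+\Gamma$ in $\Omega$. Define
\[
B_t(\zeta,\xi)=\frac1n\sum_{z\in\Gamma^*}\ph(t-z)e(\eta_1\cdot z)\ \sim\sum_{\eta\in\Omega(\zeta,\xi)}\h\ph(\eta)e(\eta\cdot t).
\]
Then $\h{T_{(t,R)}f}|_Y=B_t\,\h f|_X$, since by \eqref{eq:poisson} the two sides are continuous functions of $t$ with the same Fourier series. In the same way, $T_{(s,R^{-1})}$ induces a matrix $A_s\colon\CC^Y\to\CC^X$.

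Let $X_0=X\cap Z$ and $Y_0=Y\cap Z$, and let $\Pi_{X_0},\Pi_{Y_0}$ be the coordinate projections. Choose a convolution $Q$ with a smooth symbol that equals $1$ near $Z$ and $0$ on the finite set $(X\cup Y)\setminus Z$. The operator
\[
W=Q\,T_{(s,R^{-1})}\,Q\,T_{(t,R)}
\]
is admissible and commutes with the shifts in $\Gamma$. Its fiber matrix is $W_X=\Pi_{X_0}A_s\Pi_{Y_0}B_t$.

We first count dimensions. By (P5) with $\lambda=0$, the kernel of $\Pi_{Y_0}B_t$ is contained in $\CC^{X\setminus X_0}$. This kernel has dimension at least $n-|Y_0|$, so $|X_0|\le|Y_0|$. Exchanging $(R,X)$ with $(R^{-1},Y)$ gives the reverse inequality. Thus $|X_0|=|Y_0|=:p$, and the kernel is all of $\CC^{X\setminus X_0}$. Hence $B_t(\zeta,\xi)=0$ for every $t$ whenever $\zeta\in Y_0$ and $\xi\notin X_0$, so $\h\ph$ vanishes on the corresponding sets $\Omega(\zeta,\xi)$. This proves the implication from right to left in \eqref{eq:rational}.

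For the other implication we compare determinants. Suppose that $\eta_0\in Z$, so that $p\ge1$. Let $A_s^0$ and $B_t^0$ be the $p\times p$ blocks indexed by $X_0$ and $Y_0$. The subspace $\CC^{X_0}$ is invariant under $W_X$, which acts on it by $A_s^0B_t^0$. By (P5), every eigenvalue of this product has modulus at least $1$. The inequality of arithmetic and geometric means, applied to the squared singular values, now gives
\begin{equation}\label{eq:det}
\|A_s^0\|_F^2\,\|B_t^0\|_F^2\ \ge\ p^2\,|\det A_s^0\det B_t^0|^{2/p}\ \ge\ p^2\qquad\text{for all }s,t,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. On the other hand, Parseval's identity and \eqref{eq:unit} give
\begin{equation}\label{eq:mean}
\int_{[0,1]^d}\|B_t^0\|_F^2\,dt=\sum_{\substack{\eta\in\Omega\cap Z\\ R^{-1}\eta\in Z}}|\h\ph(\eta)|^2\ \le\sum_{\eta\in\Omega\cap Z}|\h\ph(\eta)|^2=p ,
\end{equation}
and likewise for $A_s^0$. Integrating \eqref{eq:det} over $s$ and $t$ forces equality in \eqref{eq:mean}. The nonzero term $\eta=\eta_0$ must then occur in the first sum, so $R^{-1}\eta_0\in Z$.

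\paragraph{Step 5: The inclusion $Z\subset\V(\ph)$.}
Rational rotations are dense in $\SO(d)$, by the Cayley transform. We deduce that
\begin{equation}\label{eq:sphere}
\h\ph(\eta)\ne0\ \text{ and }\ S_{|\eta|}\cap Z\ne\emptyset\quad\Longrightarrow\quad S_{|\eta|}\subset Z\ \text{ and }\ |\eta|<\tfrac12 .
\end{equation}
Indeed, take $\eta'\in S_{|\eta|}\cap Z$ and rational rotations $R_j$ with $R_j\eta'\to\eta$. For large $j$ we have $\h\ph(R_j\eta')\ne0$, and so $R_j\eta'\in Z$ by \eqref{eq:rational}. Since $Z$ is closed, $\eta\in Z$. Using \eqref{eq:rational} and density once more gives $S_{|\eta|}\subset Z$. By \eqref{eq:unit}, $\sigma$ has no zero over this sphere, so $|\eta|<1/2$ by Lemma \ref{lem:zero}.

A frequency has at most one alias of length less than $1/2$. By \eqref{eq:unit} and \eqref{eq:sphere}, every $\xi\in Z$ has such an alias $\eta$, and $|\h\ph(\eta)|=1$. With $r=|\eta|$ we have $S_r\subset Z$, and the same observation gives $|\h\ph|=1$ on all of $S_r$. Now let $D(|\eta'|)\le r$. Then $|\eta'|\ge1-r>1/2$, and $S_{|\eta'|}$ meets $Z$ by \eqref{eq:meet}. So $\h\ph(\eta')=0$ by \eqref{eq:sphere}. Thus $r$ is clean and $\xi\in\V(\ph)$.

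\paragraph{Step 6: Conclusion.}
The compact set $Z$ lies in $U$. Choose $a$ with a smooth transform that vanishes near $Z$ and equals $1$ outside $U$. Then $a\in\J$ by (P4). If $\h f=\h{f'}$ on $U$, then $f'=f+a*(f'-f)$, and \eqref{eq:main} follows.

For the converse, let $r$ be clean and $|\zeta|=r$. For $k\ne0$ we have $D(|\zeta+k|)\le r$, so only the term $\eta=R\zeta$ survives in \eqref{eq:poisson}. By continuity in $t$,
\begin{equation}\label{eq:single}
\h{T_gf}(\zeta)=\h\ph(R\zeta)\,\h f(R\zeta)\,e(R\zeta\cdot t).
\end{equation}
Since $|\h\ph(R\zeta)|=1$, we get $\M_r(T_gf)=\M_r(f)$. \qed

\subsection{Proof of Theorem \ref{thm:band}}

(a) Let $\xi_*$ be the frequency of Lemma \ref{lem:squares}. Cardinality gives $\sigma(0,\xi_*)=1$. Since $\sigma$ is continuous, \eqref{eq:zak} shows that $\h\ph(\eta)\ne0$ for some $\eta\equiv\xi_*$. Every clean radius therefore satisfies $r<D(|\eta|)\le b_d$.

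(b) Consider the open set $O=\{\eta:D(|\eta|)>b\}$. We first show that every frequency $\xi$ has an alias in $O$. By symmetry we may assume that $\xi\in[0,\frac12]^d$. If $|\xi|\le1-b_d$, then $D(|\xi|)=1-|\xi|\ge b_d$ and $\xi\in O$. For $d=2$ this covers every case.

Let $d=3$ and $|\xi|>1-b_3>0.85$. Write $\xi_i=\frac12-v_i$ with $0\le v_i\le\frac12$. Then
\[
0.7225<|\xi|^2=\tfrac34-\sum_iv_i(1-v_i)\le\tfrac34-\tfrac12\|v\|_1 ,
\]
so $\|v\|_1<0.055$. The alias $\eta=\xi-(2,2,2)$ has $|\eta|^2=\frac{27}4+3\|v\|_1+|v|^2\in[\frac{27}4,7]$. Since $7$ is not a sum of three squares and $\sqrt8-\sqrt7>0.18>b_3$,
\[
D(|\eta|)=\min\big(|\eta|-\sqrt6,\ \sqrt8-|\eta|\big)\ge b_3 .
\]
Thus $\eta\in O$.

By compactness of $\TT^d$, there is a smooth even function $\psi\ge0$, compactly supported in $O$, with $\sum_k\psi(\eta+k)>0$ for all $\eta$. Define
\[
\h\ph(\eta)=\frac{\psi(\eta)}{\sum_{k\in\ZZ^d}\psi(\eta+k)} .
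\]
Then $\ph$ is a real Schwartz function. It is cardinal because the periodization of $\h\ph$ equals $1$. By construction, $\h\ph(\eta)=0$ whenever $D(|\eta|)\le b$. For $|\xi|\le b$ this applies to every alias $\xi+k$ with $k\ne0$, so $\h\ph(\xi)=1$. Hence every $r\le b$ is clean, and \eqref{eq:single} becomes \eqref{eq:exact}. \qed

\subsection{Proof of Theorem \ref{thm:layer}}

(a) Write $\delta=\E(K)$. All operator norms in this proof are on $\ell^2$. Lemma \ref{lem:multiplier}, applied to $\ph$, gives $\beta\le\Lambda$. The claim is therefore trivial if $\delta>\|K\|$, and we assume that $\delta\le\|K\|$.

The main step is to turn the two round trips, for $g$ and for $g^{-1}$, into a commutation relation for the square of the filter. Fix $g=(t,R)$, and set $B=T_g$, $A=T_{g^{-1}}$ and $K'=\rho(R)K\rho_1(R)^\dagger$. Since $A$ and $B$ act on each channel separately,
\[
AK'B-K=E_g,\qquad BKA-K'=\rho(R)E_{g^{-1}}\rho_1(R)^\dagger .
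\]
For unit vectors $v,w$, consider the scalar filters $F=v^\dagger Kw$ and $F'=v^\dagger K'w$, with responses $p$ and $p'$. Both $AF'B-F$ and $BFA-F'$ have norm at most $\delta$. The identity
\[
F'^2B-BF^2=(F'-BFA)F'B+BF(AF'B-F)
\]
shows that its left hand side has norm at most $2\Lambda\delta\|K\|$ for every $t$. Let $c$ and $c'$ be the coefficients of the filters $F^2$ and $F'^2$. The left hand side has entries $\psi(Rx+t-y)$, where
\[
\psi(u)=\sum_{z\in\ZZ^d}\big(c'(z)\ph(u+Rz)-c(z)\ph(u+z)\big),\qquad
\h\psi(\eta)=\h\ph(\eta)\big(p'(R^{-1}\eta)^2-p(\eta)^2\big).
\]
Lemma \ref{lem:multiplier} gives $|\h\psi|\le2\Lambda\delta\|K\|$. Put $q(\xi)=\|P(\xi)\|^2$. The suprema of $|p(\eta)|^2$ and $|p'(R^{-1}\eta)|^2$ over $v,w$ are $q(\eta)$ and $q(R^{-1}\eta)$. Call $\eta$ \emph{strong} if $|\h\ph(\eta)|\ge\beta$. Since $R$ was arbitrary, we have proved that
\begin{equation}\label{eq:osc}
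|q(\eta')-q(\eta)|\le\mu:=\frac{2\Lambda\delta\|K\|}{\beta}\qquad\text{if $\eta$ is strong and }|\eta'|=|\eta| .
\end{equation}

For a translation, $E_{(t,I)}$ has symbol $(\sigma(-t,\xi)\sigma(t,\xi)-1)P(\xi)$. By Lemma \ref{lem:zero}, every sphere $S_s$ with $s\ge1/2$ therefore contains a point where $q\le\delta^2$. Together with \eqref{eq:osc}, this gives
\begin{equation}\label{eq:large}
q\le\delta^2+2\mu\ \text{ on }S_{|\eta|}\qquad\text{if $\eta$ is strong and }|\eta|\ge\tfrac12 .
\end{equation}

Now let $\xi\in[-\frac12,\frac12]^d$ with $r=|\xi|\ge b_d$, and let $\eta$ be a strong alias of $\xi$. If $|\eta|\ge1/2$, then \eqref{eq:large} bounds $q(\xi)$. Otherwise $\eta=\xi$ and $r<1/2$. In that case take a strong alias $\eta_*$ of the frequency $\xi_*$ of Lemma \ref{lem:squares}. It satisfies $|\eta_*|\ge1/2$ and $D(|\eta_*|)\le b_d\le r$. By \eqref{eq:meet}, \eqref{eq:large} and the periodicity of $q$, some point of $S_r$ has $q\le\delta^2+2\mu$, and we apply \eqref{eq:osc} at $\xi$. In both cases,
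\[
\|P(\xi)\|^2\le\delta^2+3\mu\le\frac{7\Lambda}{\beta}\,\delta\,\|K\| .
\]

(b) Let $f$ be summable and put $u=K'T_gf$. Then $\h u$ vanishes at distance greater than $b$ from $\ZZ^d$. Since $b$ is clean, $\h\ph\,\h u$ is supported in the ball of radius $b$. By \eqref{eq:poisson}, $\h{T_{g^{-1}}u}$ vanishes on the part of $[-\frac12,\frac12]^d$ outside this ball. For $|\xi|\le b$, two applications of \eqref{eq:exact} give
\[
\h{T_{g^{-1}}u}(\xi)=e(-\xi\cdot t)\,\rho(R)P(R^{-1}\xi)\rho_1(R)^\dagger\,e(\xi\cdot t)\,\h f(\xi)=P(\xi)\h f(\xi).
\]
Thus $E_gf=0$, and $E_g=0$ on $\ell^2$ by density. \qed

\section{Technical Lemmas}

\begin{lem}\label{lem:zero}
Let $\ph$ be regular and $s\ge1/2$. Then $\sigma(t,\eta)=0$ for some $t\in\RR^d$ and some $\eta\in S_s$.
\end{lem}

\begin{proof}
Let $e_1$ be the first coordinate vector. Choose a continuous path $\eta\colon[0,1]\to S_s$ from $\eta(0)=(-\frac12,\sqrt{s^2-1/4},0,\dots,0)$ to $\eta(1)=\eta(0)+e_1$. For each $a\in[0,1]$, the function
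\[
\tau\mapsto e(-\tau\,\eta_1(a))\,\sigma(\tau e_1,\eta(a))
\]
has period $1$, and it is jointly continuous in $(a,\tau)$. If it never vanished, its winding number would be independent of $a$. But $\sigma$ is periodic in its second argument, so the function at $a=1$ is $e(-\tau)$ times the function at $a=0$. The two winding numbers therefore differ by one, a contradiction.
\end{proof}

\begin{lem}\label{lem:squares}
Let $\xi_*\in\RR^d$ have its first $\min(d,4)$ coordinates equal to $\frac12$ and the others equal to $0$. Then $\max_{\eta\equiv\xi_*}D(|\eta|)=b_d$.
\end{lem}

\begin{proof}
Write $s=|\eta|$, and recall that odd squares are congruent to $1$ modulo $8$.

For $d\ge4$, the number $s^2$ is a positive integer. It is a sum of four squares by Theorem \ref{aux:squares}, so $D(s)=0$.

For $d=3$, we have $s^2=2j+\frac34$ for an integer $j\ge0$. If $2j+1\not\equiv7\pmod8$, then $2j+1$ is a sum of three squares, and
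\[
D(s)\le\sqrt{2j+1}-\sqrt{2j+3/4}\le1-\sqrt3/2<b_3 .
\]
Otherwise $2j\equiv6\pmod8$, so $2j$ is a sum of three squares, and
\[
D(s)\le\sqrt{2j+3/4}-\sqrt{2j}\le\sqrt{27/4}-\sqrt6=b_3 .
\]
Equality holds at $\eta=(\frac32,\frac32,\frac32)$, since the next lattice length is $\sqrt8$ and $\sqrt8-\sqrt{27/4}>b_3$.

For $d=2$, we have $s^2=2j+\frac12$, and $j=0$ gives $D(s)=b_2$. Suppose next that $1\le s\le8$. The numbers
\[
1,\,2,\,4,\,5,\,8,\,10,\,13,\,16,\,20,\,25,\,29,\,34,\,40,\,45,\,50,\,58,\,64
\]
are sums of two squares. The square roots of consecutive entries differ by at most $2-\sqrt2=2b_2$, except for the pair $5,8$. The only possible value of $s^2$ between these two is $13/2$, and $\sqrt8-\sqrt{13/2}<0.28<b_2$. Finally, suppose that $s\ge8$. Let $m=\lfloor s\rfloor$ and $y=\sqrt{s^2-m^2}<\sqrt{2s}$, and let $m'$ be an integer nearest to $y$. The vector $k=(m,m')$ satisfies $\big||k|^2-s^2\big|\le y+\frac14$ and $|k|>s-1$. Hence
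\[
D(s)\le\frac{\sqrt{2s}+1/4}{2s-1}\le\frac{17}{60}<b_2 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:multiplier}
Let $\psi$ be continuous and integrable on $\RR^d$, and let $R\in\SO(d)$. If the matrix $(\psi(Rx+t-y))_{x,y\in\ZZ^d}$ has norm at most $N$ on $\ell^2$ for every $t$, then $|\h\psi|\le N$ everywhere.
\end{lem}

\begin{proof}
For continuous compactly supported functions $u,v$ on $\RR^d$,
\[
\langle\psi*u,v\rangle=\int_{[0,1]^d}\int_{[0,1]^d}\ \sum_{x,y\in\ZZ^d}\psi(Rx+Ra-a'-y)\,u(y+a')\,\overline{v(R(x+a))}\ da\,da' .
\]
The hypothesis with $t=Ra-a'$, followed by the Cauchy--Schwarz inequality, bounds this by $N\|u\|_2\|v\|_2$. So convolution by $\psi$ has norm at most $N$ on $L^2(\RR^d)$. That norm equals $\sup|\h\psi|$.
\end{proof}

\section{Auxiliary}
\setcounter{thm}{0}
\renewcommand{\thethm}{C\arabic{thm}}

\begin{thm}[Wiener's Lemma]\label{aux:wiener}
Let $\Gamma\cong\ZZ^m$ and $c\in\ell^1(\Gamma)$. If $\h c$ has no zero on a compact subset $E$ of the dual torus, then there is $c'\in\ell^1(\Gamma)$ with $\h c\,\h{c'}=1$ on $E$.
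\end{thm}

\begin{proof}
When $E$ is the whole torus, this is the classical statement; see \citet{rudin}. In general, choose a smooth $\chi\ge0$ that vanishes on $E$ and is positive at the zeros of $\h c$. Then take $\h{c'}=\overline{\h c}/(|\h c|^2+\chi)$.
\end{proof}

\begin{thm}[Legendre, Gauss, Lagrange]\label{aux:squares}
A positive integer is a sum of three squares if and only if it is not of the form $4^a(8m+7)$ with integers $a,m\ge0$. Every positive integer is a sum of four squares.
\end{thm}

\begin{proof}
See the appendix to Chapter IV of \citet{serre}.
\end{proof}

\end{document}
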